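# Cautious Calibration without Monotonicity: Which Groups Can Be Protected, and at What Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cautious predictor does not overstate the probability of the favourable class, which keeps high-risk decisions safe in expectation. We ask when such a predictor can be learned from i.i.d. data with no assumption on the distribution. We require caution, with high probability, at every predicted value within every group of a given family, however rare the combination. The answer is determined by the *chain length* $r$ of the family: the largest number of groups that can be listed so that each contains a point missed by the earlier ones. If $r$ is infinite, caution has a constant worst-case cost at every sample size. If $r\le n$, then with $n$ labelled and $n^2$ unlabelled points the minimax regret against thresholds of a given score is $\sqrt{r/n}$, up to logarithmic factors. One deterministic predictor attains this for all cost ratios and has underconfidence $\tilde O((r/n)^{1/3})$. The latter rate is optimal, up to logarithms, for some families once $r$ exceeds a power of $\log n$. The general learner takes exponential time. With no groups, a fast monotone map attains regret $O(n^{-1/2})$.

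## 1 Introduction

Calibration lets a decision-maker take predicted probabilities at face value. A map learned from finite data, however, errs in both directions, and under imbalanced costs the two directions are not equally harmful. Allikivi, Järve and Kull [1] therefore proposed *cautious calibration*, in which every prediction should be a lower bound on the true probability. Their aim was that no group of instances should suffer a bad expected outcome, even if the average is good.

Their guarantee holds at one score at a time and assumes that the true calibration map is monotonic. Neither restriction is harmless. A model can rank instances wrongly, and a prediction that is cautious on the whole population can be overconfident on a part of it.

We determine what remains achievable without such an assumption. Fix any family of possibly overlapping groups. We ask that, with high probability over the calibration data,
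$$P(Y=1\mid p(X)=v,\ X\in g)\ \ge\ v\qquad\text{for every value }v\text{ and every group }g.$$
There is no tolerance, and small cells are not exempt. Predicting $0$ meets the requirement, so the question is what it must cost.

One combinatorial number, the chain length, decides whether the cost can vanish. When unlabelled data are available, it also gives the minimax regret of every family, up to logarithmic factors. We begin with a decision scenario and earlier work, then construct the predictors (Theorems 1 and 2) and show that their rates are nearly optimal (Theorems 3 and 4). Proofs are in the Supplementary Material.

## 2 Example Scenario: Risk Levels for Overlapping Groups

In the scenario of [1], a car chooses a speed $\xi\ge0$. The outcome is $o(1,\xi)=\xi$ on a clear road and $o(0,\xi)=-\xi^l$ otherwise. For $l>1$ and a predicted probability $v<1$ of a clear road, the best speed is
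$$\xi(v)=\Big(\frac{v}{l(1-v)}\Big)^{1/(l-1)}.$$

Now distinguish journeys at night, in rain, near schools, and so on. With $l=2$, the prediction $0.99$ promises an outcome of about $24.5$. If only 95% of the night journeys with this prediction have a clear road, their expected outcome is about $-75$. An average calibration error barely registers this when such journeys are rare. Caution excludes it: the expected outcome in every cell is then at least the promised one, which is nonnegative for every $l>1$.

To measure the cost of caution, cap the speed at $\xi_{\max}$ and put $D(t)=\xi(t)+\xi(t)^l$. Differentiation gives
$$o(y,\xi(v))=\int_0^1 (y-t)\,\mathbf 1\{v>t\}\,dD(t).$$
The scenario is thus a mixture of threshold decisions, each earning $y-t$ when one acts. A regret of $\varepsilon$ at every threshold costs at most $(\xi_{\max}+\xi_{\max}^l)\,\varepsilon$ in mean outcome.

## 3 Related work

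**Bounds under monotonicity.** The bounds of [1] are pointwise, while those of Dimitriadis et al. [7] are simultaneous. Both concern a monotonic map of one score.

**Binning.** Confidence bounds on disjoint bins need no shape assumption [10, 19]. Applying them to $k$ overlapping groups means treating up to $2^k$ intersections separately. Our bounds depend on $k$ in place of $2^k$. Barber [2] and Gupta et al. [10] proved limits on assumption-free inference about individual probabilities. Barber et al. [3] studied predictive coverage on groups of at least a given mass, where VC dimension is the relevant parameter.

**Multicalibration and omniprediction.** Multicalibration [11] controls errors on overlapping groups, and omniprediction [9] controls regret for many losses at once. Collina et al. [6] found the sample complexity $\tilde\Theta(\varepsilon^{-3})$ of multicalibration. Noarov and Roth [18] obtained optimal rates for both tasks with deterministic predictors. These guarantees are additive, so a small cell can be arbitrarily overconfident. We obtain the same exponents in $n$ while fixing the sign of the error in every cell. The necessary price is dependence on chain length in place of the logarithm of the number of groups.

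**Borrowed tools.** Chain length is a one-sided form of the eluder dimension [15] and governs weighted sparsification [5]. We use closures as in [12], the exponential mechanism [17], and the principle that its stability limits overfitting [8]. Our preliminary predictor combines defensive forecasting [20] with the interval hints of [18]. The summation in our regret bound resembles that of Hu and Wu [13]. Theorem 4 uses the coding idea of [6].

## 4 Cautious Calibration on Groups

### 4.1 Notation

The calibration data are $n\ge2$ i.i.d. copies of $(X,Y)\sim P$ on $\mathcal X\times\{0,1\}$. We write $P,E$ for a fresh point with the predictor held fixed, and $\Pr,\mathbb E$ for the data and the learner's randomness. The symbols $C,c$ denote absolute constants. The usual measurability conditions for VC classes are assumed.

The family $\mathcal G$ of groups consists of subsets of $\mathcal X$ and includes $\mathcal X$. The family $\mathcal H$ of benchmark decisions includes $\emptyset$ and $\mathcal X$. The main example of $\mathcal H$ is the *score thresholds* $\{s\ge z\}$ and $\{s>z\}$ of a fixed scoring model $s$, whose VC dimension is at most 1.

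**Definition 1.** A predictor $p:\mathcal X\to[0,1]$ is **cautious on $\mathcal G$** if
$$E[(Y-p)\,\mathbf 1\{X\in g,\ p\in V\}]\ge0$$
for all $g\in\mathcal G$ and Borel sets $V$. A learner is **$\delta$-cautious** if, for every $P$, its output is cautious on $\mathcal G$ with probability at least $1-\delta$.

**Definition 2.** The **underconfidence** and **regret** of $p$ are
$$\mathrm{Und}(p)=\sup_{g\in\mathcal G}\big(E[(Y-p)\mathbf 1_g]\big)_+,\qquad 
\mathrm{Reg}(p)=\sup_{t\in[0,1],\,H\in\mathcal H}E\big[(Y-t)(\mathbf 1_H-\mathbf 1\{p>t\})\big].$$

For a cautious predictor no errors cancel, so $\mathrm{Und}$ equals the usual $\ell_1$ multicalibration error.

**Definition 3.** The **chain length** $\mathrm{CL}(\mathcal G)$ is the supremum of all $r$ for which there are groups $g_1,\dots,g_r$ and points $x_i\in g_i\setminus(g_1\cup\dots\cup g_{i-1})$.

*Remark.* Chain length is at most the dimension of the span of the group indicators, hence at most $|\mathcal G|$. Infinite families can have finite chain length: the complements of affine hyperplanes in $\mathbb R^j$ have chain length $j+1$. If the score takes infinitely many values, both the score groups of [1] and the score thresholds have infinite chain length.

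### 4.2 Motivation

Suppose we wish to predict $v$ on a set $A$. If the data do not show convincingly that some cell $A\cap g$ has frequency above $v$, we can delete $g$ from $A$. This may spoil another cell, which must then be deleted as well. At most $r=\mathrm{CL}(\mathcal G)$ deletions can change the set.

Two difficulties arise. First, the surviving set depends on the labels that are meant to certify it. A union bound over all possible survivors charges each cell a complexity of order $r$, and $r$ deletions then cost $r^2$. We avoid this by drawing the survivor at random. Second, deleted points need lower predictions, and sending them all to $0$ is too costly. We lower them in doubling steps and show that their mass decreases geometrically.

### 4.3 Lower Bound Calculation

**Without groups.** Let $\Delta=\sqrt{2\ln(2/\delta)/n}$ and sort the data by decreasing score, keeping ties together. Take the initial segment that maximizes
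$$\frac{(\text{number of ones})-n\Delta}{\text{number of points}}.$$
Predict this value on all unassigned scores down to the lowest score of the segment. Remove the segment and repeat. When no positive value is available, predict $0$ on all remaining scores.

**Theorem 1.** *Let $\mathcal G=\{\mathcal X\}$ and let $\mathcal H$ be the score thresholds. The map above is nondecreasing in the score. For every $P$, with probability at least $1-\delta$ it is cautious and has $\mathrm{Reg}\le2\Delta$. Moreover, $\mathbb E\,\mathrm{Reg}\le\Delta+\sqrt{2\pi/n}$.*

**Certifying one value on all groups.** We first list the sets that may survive deletion.

**Definition 4.** An **$(r,m)$-menu** is a partially ordered set $\Sigma$ with $|\Sigma|\le(m+1)^r$ and a greatest element $\top$. Each $\sigma\in\Sigma$ has a set $F_\sigma\subseteq\mathcal X$ and a height $h(\sigma)\in\{0,\dots,r\}$, and $\sigma'<\sigma$ implies $F_{\sigma'}\subseteq F_\sigma$ and $h(\sigma')<h(\sigma)$. We require:

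- **(M1)** $P(F_\top)\ge1-1/n$.
- **(M2)** For each $\sigma'$ and $a\ge1$, at most $m^a$ elements $\sigma>\sigma'$ have height $h(\sigma')+a$.
- **(M3)** If $g\in\mathcal G$ meets $F_\sigma$, some $\sigma'<\sigma$ has $F_{\sigma'}\subseteq F_\sigma\setminus g$ and $P((F_\sigma\setminus g)\setminus F_{\sigma'})\le1/n$.

A *Poisson batch of mean $N$* is an i.i.d. sample whose size is an independent Poisson variable with mean $N$.

**Proposition 1.** *Fix an $(r,m)$-menu with $r,m\ge1$, a set $A$, and numbers $v\ge0$, $\eta>0$, $\delta'\in(0,1)$ with $v+\eta\le1$. Put $\beta=\ln(4m/\delta')$. Given a Poisson batch of mean $N\le n$, draw $\sigma$ with probability proportional to*
$$\exp\Big(\frac\eta2\sum_{i:\,X_i\in A\cap F_\sigma}(Y_i-v-\eta)-\beta h(\sigma)\Big).\tag{1}$$
*With probability at least $1-2\delta'$, both of the following hold:*

*(a) $E[(Y-v)\mathbf 1_{A\cap F_\sigma\cap g}]\ge0$ for every $g\in\mathcal G$;*

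*(b) $E[(Y-v-\tfrac32\eta)\mathbf 1_{A\setminus F_\sigma}]\le 5\beta r/(\eta N)$.*

Part (a) is exact caution on the surviving set. Part (b) says that the deleted set either is small or has a low frequency of ones.

**Assembling the predictor.** To exclude a large deleted set, we start from a predictor that is accurate on every set that could be deleted. From now on, $\delta\le1/2$ in the upper bounds and $L=\ln(n/\delta)$.

**Proposition 2.** *Let $\mathcal S$ be a finite family of sets and $N=\lfloor n/8\rfloor\ge100$. From $N$ points and a Poisson batch of mean $N$, one can learn a function $q:\mathcal X\to[0,1]$ such that, with probability at least $1-3\delta$,*
$$|E[(Y-q)\mathbf 1_B]|\le C\sqrt{P(B)\,L\,(L+\ln|\mathcal S|)/n}$$
*for all $B=S\cap\{q\in I\}$ with $S\in\mathcal S$ and $I$ an interval.*

We bin the values of $q$ and apply Proposition 1 repeatedly in each bin, doubling the safety margin on the deleted points. Supplementary A lists the steps. This gives the main result.

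**Theorem 2.** *Let $\mathrm{CL}(\mathcal G)=r<\infty$ and let $\mathcal H$ have VC dimension $d<\infty$. There is a learner using $n$ labelled and $n^2$ unlabelled points whose output is a deterministic function $p$ with the following property. For every $P$, with probability at least $1-\delta$, $p$ is cautious on $\mathcal G$ and*
$$\mathrm{Reg}(p)\le C\sqrt{\frac{(r+d)L^5}{n}},\qquad \mathrm{Und}(p)\le CL\Big(\frac{r+d}{n}\Big)^{1/3}.$$
*If $\mathcal G$ has $k$ groups, the same holds with $k$ in place of $r$ and no unlabelled points.*

For example, take the groups $\{x_i=0\}$ and $\{x_i=1\}$ defined by $j$ binary attributes. Their chain length is $j+1$. At fixed accuracy, a sample of nearly linear size in $j$ protects all of them at every predicted value, although the attributes have $2^j$ combinations.

### 4.4 Practical Calculation of Lower Bounds

Each positive bin in Theorem 1 holds more than $n\Delta$ points, so that map takes $O(n^{3/2})$ time. The learner of Theorem 2 enumerates exponentially many sets. Polynomial time is possible for finite families if we give up the optimal rates.

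**Proposition 3.** *Given membership tests for $k$ groups and an integer $1/\eta\ge3$, there is a learner with time and sample size polynomial in $k$, $1/\eta$ and $\ln(1/\delta)$ whose output, with probability at least $1-\delta$, is cautious and has $\mathrm{Und}\le9\eta$.*

## 5 Optimality results

The two limits below hold even if the learner knows the distribution of $X$ and its predictor randomizes at prediction time. The first applies to every family.

**Theorem 3.** *Let $\delta\in(0,1)$ and let $r$ be an integer with $1\le r\le\min\{\mathrm{CL}(\mathcal G),n\}$. Every $\delta$-cautious learner has, for some $P$,*
$$\mathbb E\min\{\mathrm{Reg},\mathrm{Und}\}\ \ge\ \frac{(1-\delta)^3}{450\ln(er)}\sqrt{\frac rn}.$$
*If $\mathrm{CL}(\mathcal G)=\infty$, the right side can be replaced by $(1-\delta)^3/450$ for every $n$.*

Taking $r=1$ shows that Theorem 1 is optimal up to a constant at fixed $\delta$. In general we obtain a characterization.

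**Corollary.** *Fix $\delta\in(0,1)$ and let $\mathcal H$ be the score thresholds. There are $\delta$-cautious learners whose worst-case expected regret tends to zero if and only if $\mathrm{CL}(\mathcal G)<\infty$. The same holds for underconfidence. If $\mathrm{CL}(\mathcal G)\le n$ and $n^2$ unlabelled points are available, the minimax expected regret is $\sqrt{\mathrm{CL}(\mathcal G)/n}$ up to powers of $\ln n$.*

For the upper bounds, apply Theorem 2 at level $\min\{\delta,1/n\}$. The first two claims need no extra data, since most of the sample can be used without its labels.

In particular, some assumption such as monotonicity is unavoidable for protecting infinitely many score groups at vanishing cost. This is true even of the score thresholds, despite their VC dimension being 1.

The second limit concerns the cube root in Theorem 2.

**Theorem 4.** *If $C\ln^4n\le k\le n$, there is a family of at most $k$ groups for which every $\tfrac14$-cautious learner has, for some $P$,*
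$$\mathbb E\,\mathrm{Und}\ \ge\ c\,(k/n)^{1/3}\,(\ln n)^{-7/3}.$$

## 6 Discussion and Conclusion

Exact caution on overlapping groups can be learned at vanishing cost, without assumptions on the distribution, precisely when the chain length is finite. The loss to decision-makers then has the usual square-root form, with chain length in the role of dimension.

Three questions remain open here. Chain length fixes the regret for each family, but it confines underconfidence only between the square-root and cube-root rates. We do not know whether the optimal rates can be reached in polynomial time, or whether the unlabelled points can always be dispensed with. The results are theoretical, and we have not optimized constants or logarithms.

## References

[1] M.-L. Allikivi, J. Järve, M. Kull. Cautious calibration in binary classification. ECAI, 2024. arXiv:2408.05120.

[2] R. F. Barber. Is distribution-free inference possible for binary regression? *Electron. J. Stat.*, 2020.

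[3] R. F. Barber, E. Candès, A. Ramdas, R. Tibshirani. The limits of distribution-free conditional predictive inference. *Inf. Inference*, 2021.

[4] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.

[5] J. Brakensiek, V. Guruswami. Redundancy is all you need. STOC, 2025.

[6] N. Collina, J. Lu, G. Noarov, A. Roth. The sample complexity of multicalibration. arXiv:2604.21923, 2026.

[7] T. Dimitriadis, L. Dümbgen, A. Henzi, M. Puke, J. Ziegel. Honest calibration assessment for binary outcome predictions. *Biometrika*, 2023.

[8] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. STOC, 2015.

[9] P. Gopalan, A. Kalai, O. Reingold, V. Sharan, U. Wieder. Omnipredictors. ITCS, 2022.

[10] C. Gupta, A. Podkopaev, A. Ramdas. Distribution-free binary classification: prediction sets, confidence intervals and calibration. NeurIPS, 2020.

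[11] Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. ICML, 2018.

[12] D. Helmbold, R. Sloan, M. Warmuth. Learning nested differences of intersection-closed concept classes. *Mach. Learn.*, 1990.

[13] L. Hu, Y. Wu. Predict to minimize swap regret for all payoff-bounded tasks. FOCS, 2024.

[14] G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[15] G. Li, P. Kamath, D. Foster, N. Srebro. Understanding the eluder dimension. NeurIPS, 2022.

[16] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 1990.

[17] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

[18] G. Noarov, A. Roth. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557, 2026.

[19] S. Park, S. Li, I. Lee, O. Bastani. PAC confidence predictions for deep neural network classifiers. ICLR, 2021.

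[20] V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. AISTATS, 2005.

# Supplementary Material

## A ALGORITHM

This is the learner of Theorem 2. With $C_0$ a sufficiently large absolute constant, put
$$\rho=C_0\sqrt{(r+d)L^3/n},\quad \theta=\rho^{2/3},\quad N=\lfloor n/8\rfloor,\quad J=\lceil\log_2n\rceil .$$
If $\rho>1$, output $0$, for which the theorem is trivial. Otherwise run the following steps on disjoint batches.

1. **Menu.** Build a menu as in Lemma 1 below.
2. **Benchmarks.** Using $N$ points, keep one member of $\mathcal H$ for each pattern it can have on them.
3. **Preliminary predictor.** Let $\mathcal S$ consist of these members and all intersections of at most $J$ sets $\mathcal X\setminus F_\sigma$, including $\mathcal X$. Learn $q$ by Proposition 2.
4. **Bins.** Estimate the distribution of $q$ from $N$ points. From left to right, merge the intervals $[i\rho,(i+1)\rho)$ that meet $[0,1]$ into maximal runs whose length and empirical mass are both at most $\theta$. An interval that is too heavy by itself forms its own bin.
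5. **Certification.** For each bin $I$, with left endpoint $a_I$, start from $A_{I,0}=\{q\in I\}$. For $j=0,1,\dots$, put $\eta_j=2^j\rho$ and $v=a_I-3\eta_j$.
   - If $v\le0$, predict $0$ on $A_{I,j}$ and finish this bin.
   - Otherwise draw $\sigma$ by (1) with $A=A_{I,j}$, $\eta=\eta_j$ and $\delta'=\delta/n^2$. Predict $v$ on $A_{I,j}\cap F_\sigma$, and set $A_{I,j+1}=A_{I,j}\setminus F_\sigma$.

Step 5 has at most $J$ rounds. Each uses a fresh Poisson batch of mean $N/J$, shared by the bins. All Poisson batches together have mean at most $n/4$, so the data run out with probability at most $(e/4)^{n/4}\le\delta$. In that case output $0$.

## B THEOREMS & PROOFS

Besides elementary concentration inequalities, we use three standard facts.

- **DKW inequality [16].** The empirical distribution function of $n$ points has uniform error above $x$ with probability at most $2e^{-2nx^2}$.
- **Net bound [4].** Suppose a family has at most $\Pi$ patterns on any $2m$ points, and $m\ge8/\varepsilon$. Then $m$ i.i.d. points miss some member of mass above $\varepsilon$ with probability at most $2\Pi\,2^{-\varepsilon m/2}$. A family of VC dimension $d$ has at most $(m+1)^d$ patterns on $m$ points.
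- **Poisson identities [14].** For a Poisson batch $\mathcal D$ of mean $N$ and bounded $f,\phi$,
$$\mathbb E\prod_{z\in\mathcal D}(1+f(z))=e^{N\,Ef},\qquad \mathbb E\sum_{z\in\mathcal D}\phi(z,\mathcal D)=N\int\mathbb E\,\phi(z,\mathcal D+z)\,P(dz).$$

### B.1 Proof of Theorem 1

Let $Z=s(X)$, and let $D_n$ be the supremum of $|(\hat P-P)(Z\in I,Y=y)|$ over intervals $I$ and labels $y$. DKW, applied to $Y+1/(1+e^{-Z})$, gives $\Pr(D_n>x)\le2e^{-nx^2/2}$. Hence $\Pr(D_n>\Delta)\le\delta$ and $\mathbb ED_n\le\sqrt{2\pi/n}$. Also,
$$|(\hat E-E)[(Y-v)\mathbf 1_I]|\le D_n\qquad\text{for all intervals }I\text{ and }v\in[0,1].$$

Let $H_j$ be the half-line covered by the first $j$ bins, with $H_0=\emptyset$, and let $v_j$ be the $j$th value. Every bin with a positive value satisfies
$$\hat E[(Y-v_j)\mathbf 1_{H_j\setminus H_{j-1}}]=\Delta.\tag{2}$$
This proves caution when $D_n\le\Delta$. By maximality, every upper half-line $H\supseteq H_{j-1}$ satisfies
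$$\hat E[(Y-v_j)\mathbf 1_{H\setminus H_{j-1}}]\le\Delta,\tag{3}$$
and this holds for the final value $0$ too. If $v_{j+1}\ge v_j>0$, then (2) makes the left side of (3) at least $2\Delta$ for $H=H_{j+1}$. So the values decrease with $j$.

Fix $t$, so that $\{p>t\}=H_j$ for some $j$. If $H\supseteq H_j$, then $t\ge v_{j+1}$ and (3) give $\hat E[(Y-t)\mathbf 1_{H\setminus H_j}]\le\Delta$.

Otherwise $H_{i-1}\subseteq H\subseteq H_i$ for some $i\le j$. Subtracting (3) from (2) gives $\hat E[(Y-v_i)\mathbf 1_{H_i\setminus H}]\ge0$. Since $v_i,\dots,v_j>t$, adding (2) for the later bins gives $\hat E[(Y-t)\mathbf 1_{H_j\setminus H}]\ge0$.

Both set differences are intervals, so $\mathrm{Reg}\le\Delta+D_n$. ∎

### B.2 Construction of menus

**Lemma 1.** *A family of $k$ groups has a $(k,k)$-menu that does not depend on $P$. If $\mathrm{CL}(\mathcal G)=r$ and $n\ge CrL$, then $n^2$ unlabelled points yield an $(r,n^2)$-menu with probability at least $1-\delta$.*

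*Proof.* For the first claim, order the subsets $\sigma\subseteq\mathcal G$ by inclusion. Put $h(\sigma)=|\sigma|$ and $F_\sigma=\mathcal X\setminus\bigcup_{g\notin\sigma}g$. Conditions (M1) and (M2) are immediate. If $g$ meets $F_\sigma$, then $g\in\sigma$ and $F_{\sigma\setminus\{g\}}=F_\sigma\setminus g$, which gives (M3).

For the second claim, call a set *closed* if its complement is a union of groups. Intersections of closed sets are closed, so every set $S$ has a smallest closed superset $\mathrm{cl}(S)$.

Given unions $U_0\subsetneq\dots\subsetneq U_j$, choose $x_i\in U_i\setminus U_{i-1}$ and a group $g_i$ with $x_i\in g_i\subseteq U_i$. Definition 3 gives $j\le r$. Thus every chain of closed sets has at most $r$ steps, and every union of groups is a finite union. The closed sets also have VC dimension at most $r$, because each point of a shattered set lies in a group that contains none of the others.

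Let $T$ be the $m=n^2$ unlabelled points. Take $\Sigma=\{\mathrm{cl}(S):S\subseteq T\}$, ordered by inclusion, and let $h(F)$ be the largest number of steps in a chain of $\Sigma$ ending at $F$.

If $F'\subsetneq F$ are in $\Sigma$, some point of $T$ lies in $F\setminus F'$. Adding it to $F'$ and taking the closure raises the height and stays within $F$. Hence $F$ is obtained from $F'$ by adding at most $h(F)-h(F')$ points of $T$. This proves (M2), and taking $F'=\emptyset$ gives $|\Sigma|\le1+m^r$.

Differences of two closed sets have at most $(2m+1)^{2r}$ patterns on $2m$ points. By the net bound, with probability at least $1-\delta$ every such difference that misses $T$ has mass at most $1/n$. In particular,
$$P\big(K\setminus\mathrm{cl}(K\cap T)\big)\le1/n\qquad\text{for every closed }K.$$
Taking $K=\mathcal X$ gives (M1), and $K=F\setminus g$ gives (M3). ∎

### B.3 Proof of Proposition 1

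Put $\lambda=\eta/2$ and $f=Y-v-\eta$, so $|f|\le1$. Let $M(B)$ be the sum of $f$ over the batch points in $B$, and let $\pi_{\mathcal D}$ be the distribution (1).

**(a)** Call $\sigma$ *bad* if some $\sigma'<\sigma$ satisfies
$$E[(Y-v)\mathbf 1_{A\cap(F_\sigma\setminus F_{\sigma'})}]<1/n.$$
This property does not depend on the batch. If $\sigma$ is not bad, then (a) holds. Indeed, by (M3), any nonempty cell $A\cap F_\sigma\cap g$ differs from a set $A\cap(F_\sigma\setminus F_{\sigma'})$ by mass at most $1/n$.

For each bad $\sigma$ fix one witness $\sigma'$, and put $B_\sigma=A\cap(F_\sigma\setminus F_{\sigma'})$. By (1),
$$\pi_{\mathcal D}(\sigma)\,e^{-\lambda M(B_\sigma)}=\pi_{\mathcal D}(\sigma')\,e^{-\beta(h(\sigma)-h(\sigma'))}.$$
Summing over bad $\sigma$ and using (M2) gives
$$\mathbb E\big[e^{-\lambda M(B_\sigma)};\ \sigma\text{ bad}\big]\le\sum_{a\ge1}(me^{-\beta})^a\le\delta'/3.\tag{4}$$

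Adding a point $z$ to the batch multiplies each weight in (1) by either $1$ or $e^{\lambda f(z)}$. Therefore $\pi_{\mathcal D+z}(\sigma)/\pi_{\mathcal D}(\sigma)$ lies in $[e^{-\lambda},e^{\lambda}]\subseteq[1-\eta,1+\eta]$. The second Poisson identity now gives
$$\begin{aligned}\mathbb E[M(B_\sigma);\ \sigma\text{ bad}]
&=\sum_{\sigma\text{ bad}}N\int f\,\mathbf 1_{B_\sigma}\,\mathbb E\pi_{\mathcal D+z}(\sigma)\,P(dz)\\
&\le\sum_{\sigma\text{ bad}}\mathbb E\pi_{\mathcal D}(\sigma)\cdot N\,E[(f+\eta)\mathbf 1_{B_\sigma}]\ \le\ \Pr(\sigma\text{ bad}),\end{aligned}$$
where the last step uses $f+\eta=Y-v$ and $N\le n$.

By Jensen's inequality, conditional on $\sigma$ being bad, the left side of (4) is at least $e^{-\lambda}\Pr(\sigma\text{ bad})$. Hence $\Pr(\sigma\text{ bad})\le\delta'$.

**(b)** Put $R_\sigma=A\cap(F_\top\setminus F_\sigma)$. Comparing the weights of $\sigma$ and $\top$ gives $\pi_{\mathcal D}(\sigma)\le e^{\beta r-\lambda M(R_\sigma)}$. Since $e^{-\lambda f}-1\le-\lambda f+\lambda^2$, the first Poisson identity gives
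$$\mathbb E\pi_{\mathcal D}(\sigma)\le\exp\big(\beta r-\lambda N\,E[(Y-v-\tfrac32\eta)\mathbf 1_{R_\sigma}]\big).$$
So the elements with $E[(Y-v-\frac32\eta)\mathbf 1_{R_\sigma}]>2\beta r/(\lambda N)$ have total probability at most $|\Sigma|e^{-\beta r}\le\delta'$. Finally, $A\setminus F_\top$ contributes at most $1/n\le\beta r/(\eta N)$. ∎

### B.4 Proof of Proposition 2

The family $\mathcal S$ cuts $\mathcal X$ into finitely many atoms $x$, with masses $w_x$ and mean labels $c_x$. We choose one value $q_x$ on the grid $\{0,1/N,\dots,1\}$ for each atom. Put $\alpha=24L$ and $D=L+\ln|\mathcal S|$.

**Hints.** If $x$ contains $M_x\ge1$ points of the first batch, with mean label $\bar y_x$, let $U_x$ be $[\bar y_x\pm\sqrt{L/M_x}]\cap[0,1]$, rounded outwards to the grid. Otherwise let $U_x=[0,1]$. Write $\ell_x$ for its length. With probability at least $1-\delta$,
$$c_x\in U_x\quad\text{and}\quad Nw_x\ell_x^2\le\alpha\qquad\text{for all }x.\tag{5}$$
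Indeed, by Hoeffding's inequality the first claim fails with probability at most $2Ne^{-2L}$. The second is trivial if $Nw_x<8L$. By Chernoff's bound, all other atoms have $M_x\ge Nw_x/2$, except with probability $Ne^{-L}$. For them, $Nw_x\ell_x^2\le(2\sqrt{2L}+2)^2\le\alpha$. We condition on (5).

**Choosing the values.** A *test* is a triple $T=(S,I,\lambda)$, where $S\in\mathcal S$, $I$ is an interval of grid points, and $\lambda=\pm2^{-j}/\alpha$ with $j\ge1$ and $|\lambda|\ge1/N$. The number $\tau$ of tests satisfies $\tau\le e^{CD}$. A test is *active* at $(x,v)$ if $x\subseteq S$, $v\in I$ and $\ell_x\ge2\alpha|\lambda|$.

Give each test the weight $W_T=1$ and visit the atoms in a fixed order. At atom $x$, put
$$G(v)=\sum_{T\text{ active at }(x,v)}\lambda_TW_T .$$
If $G(\min U_x)\le0$, take $q_x=\min U_x$. Failing that, if $G(\max U_x)\ge0$, take $q_x=\max U_x$. Otherwise there are neighbouring grid points $v<v'$ in $U_x$ with $G(v)>0\ge G(v')$. Draw $q_x$ from these two so that $G(q_x)$ has mean zero. In every case, given the past,
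$$\mathbb E[G(q_x)(c_x-q_x)]\le\frac1N\sum_TW_T.\tag{6}$$

Only now reveal the points of the Poisson batch in $x$, which are independent of the past. For each of their labels $y$, multiply every active weight by $1+a$, where $a=\lambda(y-q_x)-\alpha\lambda^2$. Note that $|a|\le\frac32|\lambda|\le\frac12$.

**The weights stay small.** For an active test put $u_x=\lambda Nw_x(c_x-q_x)$. By (5),
$$|u_x|\le\alpha|\lambda|/\ell_x\le\tfrac12,\qquad u_x^2\le\alpha\lambda^2Nw_x.$$
Given $q_x$, the expected multiplier of this test is therefore
$$e^{u_x-\alpha\lambda^2Nw_x}\le e^{u_x-u_x^2}\le1+u_x.$$
By (6), the expected total weight grows by a factor of at most $1+w_x$. Its final expectation is thus at most $e\tau$.

**Small weights imply small errors.** Since $(1+a)^{-1}\le1-a+2a^2$ and $2a^2\le\alpha\lambda^2$, the expected reciprocal multiplier is at most $e^{-u_x+2\alpha\lambda^2Nw_x}$. Hence
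$$W_T^{-1}\exp\sum_{x:\,T\text{ active}}(u_x-2\alpha\lambda^2Nw_x)$$
has final expectation at most 1. Apply Markov's inequality to these variables and to the total weight. With probability at least $1-2\delta$, the sum in the exponent is at most $\ln(e\tau^2/\delta^2)\le CD$ for every test.

Let $B=S\cap\{q\in I\}$. Atoms of $B$ at which the test was inactive have $|c_x-q_x|<2\alpha|\lambda|$. Using both signs of $\lambda$, we obtain
$$|E[(Y-q)\mathbf 1_B]|\le2\alpha|\lambda|P(B)+\frac{CD}{|\lambda|N}.$$
For $P(B)>0$, put $\lambda_*=\sqrt{D/(\alpha NP(B))}$, which is at least $2/N$. If $\lambda_*\le1/(2\alpha)$, a test with $|\lambda|\in(\lambda_*/2,\lambda_*]$ gives the claim. Otherwise $P(B)<4\alpha D/N$, and the trivial bound $P(B)$ gives it. ∎

### B.5 Proof of Theorem 2

It suffices to obtain failure probability $C\delta$ and then rescale $\delta$. For a family of $k$ groups, use the first menu of Lemma 1 and read $r=k$. In both cases $m\le n^2$, so $\ln|\mathcal S|\le C(r+d)L^2$ and $\beta\le CL$.

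For large $C_0$, the following hold together with probability at least $1-C\delta$.

1. The menu satisfies Definition 4, by Lemma 1.
2. Every $H\in\mathcal H$ differs from a retained benchmark by mass at most $\rho$, by the net bound for symmetric differences.
3. For all $B=S\cap\{q\in I\}$, Proposition 2 gives
$$|E[(Y-q)\mathbf 1_B]|\le\rho\sqrt{P(B)}.\tag{7}$$
4. The bin masses are estimated within $\rho$, by DKW.
5. Proposition 1 succeeds in each of its at most $n^2$ uses, with the right side of (b) at most $\rho^2/\eta_j$. It applies because $A_{I,j}$ is fixed before the batch of round $j$ is seen.

**Caution.** By Proposition 1(a), each piece $A_{I,j}\cap F_\sigma$ is cautious on every group at its assigned value. The pieces with value $0$ are trivially so. Every level set of $p$ is a disjoint union of pieces, so $p$ is cautious.

**The deleted mass.** Let $w=P(A_{I,j+1})$. This set has the form required in (7), and $q\ge a_I$ on it. Proposition 1(b) therefore gives
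$$\tfrac32\eta_jw-\rho\sqrt w\ \le\ E[(Y-a_I+\tfrac32\eta_j)\mathbf 1_{A_{I,j+1}}]\ \le\ \rho^2/\eta_j.$$
Solving this quadratic inequality gives $w\le2\rho^2/\eta_j^2$. Thus, whenever $A_{I,j}$ is defined,
$$P(A_{I,j})\le8\cdot4^{-j}.\tag{8}$$

**The bins.** Let $\ell_I$ be the length of $I$ and $w_I=P(q\in I)$. Two consecutive bins together have length or empirical mass above $\theta$, so there are at most $7/\theta$ bins. Each has either $\ell_I=\rho$, or $\ell_I\le\theta$ and $w_I\le2\theta$. In both cases,
$$\ell_I\le\theta,\qquad \ell_I\sqrt{w_I}\le2\rho.\tag{9}$$

**Underconfidence.** Points assigned in round $j$ have $0\le a_I-p\le3\cdot2^j\rho$. By (8),
$$E[(a_I-p)\mathbf 1\{q\in I\}]\le\sum_{j\ge0}3\cdot2^j\rho\,\min\{w_I,8\cdot4^{-j}\}\le C\rho\sqrt{w_I}.$$
Cauchy–Schwarz over the bins gives $E[q-p]\le\theta+C\rho\sqrt{7/\theta}\le C\theta$.

By (M1) and (M3), every group differs from some set $\mathcal X\setminus F_\sigma$ by mass at most $2/n$. So (7) gives $E[(Y-q)\mathbf 1_g]\le\rho+2/n$. Since $p\le q$, we conclude that $\mathrm{Und}(p)\le C\theta$.

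**Regret.** Fix $t$ and $H$. Pointwise, $(q-t)(\mathbf 1_H-\mathbf 1\{q>t\})\le0$. Item 2 and (7) then give
$$E[(Y-t)(\mathbf 1_H-\mathbf 1\{q>t\})]\le3\rho.$$
As $p\le q$, it remains to bound the contributions of the sets $B_I=\{q\in I,\ p\le t<q\}$.

Let $j=j(I)$ be the first index with $a_I-3\eta_j\le t$. Then $B_I=A_{I,j}\cap\{q>t\}$, to which (7) applies, and $q-t\le\ell_I+3\eta_j$ on $B_I$. By (7), (8) and (9),
$$E[(Y-t)\mathbf 1_{B_I}]\le(\ell_I+3\eta_j)\min\{w_I,8\cdot4^{-j}\}+\sqrt8\,\rho\,2^{-j}\le C\rho\,2^{-j}.$$

At most one bin with $a_I\le t$ has $B_I\neq\emptyset$. The $i$th bin with $a_I>t$ has $a_I-t\ge(i-1)\rho$, so $2^{-j(I)}\le3/(i-1)$ for $i\ge2$. The contributions therefore sum to at most $C\rho L$. Substituting the values of $\rho$ and $\theta$ proves the theorem. ∎

### B.6 Proof of Proposition 3

We use the squared-loss argument of [11]. Estimate each expectation below to within $\tau=\eta^3/(2k)$ on fresh data. Maintain a function $q$ with values in $\{0,\eta,\dots,1\}$, initially $0$, stored as a list of updates.

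In each round, do the following for every grid value $v\ge3\eta$. Start from $A=\{q=v\}$. While some group not yet deleted has an estimate of $E[(Y-v+3\eta)\mathbf 1_{A\cap g}]$ below $\tau$, delete that group from $A$. The value $v-3\eta$ is then cautious on the surviving set. The deleted set $R_v$ satisfies
$$E[(Y-v+3\eta)\mathbf 1_{R_v}]\le2k\tau=\eta^3.$$

If some $P(R_v)$ is estimated to be at least $2\eta^2$, lower $q$ by $\eta$ on that set. This reduces $E(Y-q)^2$ by at least $3\eta^4$. Otherwise, if some $E[(Y-q)\mathbf 1_g]$ is estimated to be at least $2\eta$, raise $q$ by $\eta$ on $g$, truncating at 1. This reduces the loss by at least $\eta^2$.

After at most $\eta^{-4}$ updates, neither case occurs. Predict $v-3\eta$ on each surviving set and $0$ elsewhere. Then $E[(Y-q)\mathbf 1_g]\le3\eta$ for all $g$, and $E[q-p]\le3\eta+\sum_vP(R_v)\le6\eta$. There are polynomially many estimates, so Hoeffding's inequality and a union bound finish the proof. ∎

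### B.7 Proof of Theorem 3

Take $g_i,x_i$ as in Definition 3 and let $X$ be uniform on $x_1,\dots,x_r$. Put
$$\gamma=\ln(er),\qquad\eta=\frac1{4\gamma}\sqrt{\frac rn},\qquad\kappa=\frac{1-\delta}{14}.$$
Draw independent $\omega_i\sim\mathrm{Bernoulli}(\kappa)$ and set $P(Y=1\mid x_i)=\frac12+\eta\omega_i$. Below, $\Pr$ and $\mathbb E$ include this draw.

**No point can be identified as favourable.** The likelihood ratio for $\omega_i$ is
$$\Lambda_i=\prod_{j:\,X_j=x_i}\big(1+2\eta(2Y_j-1)\big),$$
and $\Pr(\omega_i=1\mid\text{data})\le2\kappa\Lambda_i$. Put $u=2\eta\gamma=\frac12\sqrt{r/n}$. The $\gamma$th moment of one factor is at most $\cosh u+u\sinh u\le1+2u^2$. Hence $\mathbb E\Lambda_i^\gamma\le(1+2u^2/r)^n\le e^{1/2}$, and $\mathbb E\max_i\Lambda_i\le(re^{1/2})^{1/\gamma}$. Together with a direct calculation, this gives
$$\mathbb E\max_i\Lambda_i\le e,\qquad
\mathbb E[\Lambda_i^{-1}\mid\omega_i=0]=\Big(1+\frac{4\eta^2}{r(1-4\eta^2)}\Big)^n\le2.\tag{10}$$

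**Exceeding $1/2$ requires such a point.** Let $\iota$ be the first index at which the predictor exceeds $1/2$ with positive probability. Let $\mathcal E$ be the event that there is none. The group $g_\iota$ contains no later point, so the cell $\{X\in g_\iota,\ p>1/2\}$ is supported on $x_\iota$. Caution thus requires $\omega_\iota=1$. By (10), this has probability at most $2e\kappa\le6\kappa$.

It follows that $\Pr(\mathcal E)\ge1-\delta-6\kappa$, and so $\Pr(\mathcal E\mid\omega_i=0)\ge1-\delta-7\kappa=(1-\delta)/2$. By Cauchy–Schwarz and (10),
$$\mathbb E[\omega_i\mathbf 1_{\mathcal E}]=\kappa\,\mathbb E[\Lambda_i\mathbf 1_{\mathcal E}\mid\omega_i=0]\ge\frac{\kappa}{2}\Big(\frac{1-\delta}{2}\Big)^2=\frac{(1-\delta)^3}{112}.$$

On $\mathcal E$, both $\mathrm{Und}$ and $\mathrm{Reg}$ are at least $E[Y-\frac12]=\frac\eta r\sum_i\omega_i$. To see this, take $g=H=\mathcal X$ and $t=1/2$. Hence some fixed $\omega$ gives $\mathbb E\min\{\mathrm{Reg},\mathrm{Und}\}\ge\eta(1-\delta)^3/112$, which is the first claim.

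**Infinite chain length.** Take instead $\eta=1/4$ and $r\ge n^2(3/2)^n$. Some point is sampled twice with probability at most $n^2/r$, so $\mathbb E\max_i\Lambda_i\le\frac32+1\le e$. The second bound in (10) also holds, and the rest of the proof is unchanged. ∎

### B.8 Proof of Theorem 4

Put $b_0=\log_2(11n)$ and $M=\lfloor k/(400b_0^4)\rfloor\ge1$. Let $K=2^b$ be the least power of two with $K^3\ge11n/M$, so that $1\le b\le b_0$. Let $X$ be uniform on $\{1,\dots,M\}\times\{1,\dots,K\}$, viewed as $M$ blocks, and set
$$c(j,i)=P(Y=1\mid X=(j,i))=\frac14+\frac{i-1+\omega_{ji}}{2K},\qquad\omega_{ji}\in\{0,1\}.$$
Within each block, $c$ is nondecreasing in $i$.

**The groups.** Assign to every dyadic subinterval $I$ of $\{1,\dots,K\}$ a vector $\zeta(I)\in\{\pm1\}^D$, where $D=90b^3$, such that
$$|\langle\zeta(I),\zeta(I')\rangle|\le D/(4b)\qquad\text{for }I\ne I'.$$
Such vectors exist, since by Hoeffding's inequality a random choice fails with probability at most $4K^2e^{-D/(32b^2)}<1$.

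For each dyadic scale and each coordinate, define a *sign function* that sends $i$ to that coordinate of the vector of the interval containing $i$. Within each block, let the two level sets of every sign function be groups. Including $\mathcal X$, there are at most $1+2M(b+1)D\le k$ groups.

A prefix $\{1,\dots,\tau\}$ is a disjoint union of at most $b$ dyadic intervals. Approximate the indicator of each such $I$ by $\langle\zeta(I),\zeta(I(i))\rangle/D$, where $I(i)$ is the interval of the same scale containing $i$. The sum $f_\tau$ is within $1/4$ of the indicator of the prefix. It is a linear combination of sign functions whose absolute coefficients total at most $b$.

**Caution forces accurate estimation.** Suppose that $p$ is cautious. For a block $j$ and $\tau\in\{0,\dots,K\}$, let $B$ be the event that $X$ is in block $j$ and exactly $\tau$ of the values $c(j,\cdot)$ lie below $p$. Both halves of a sign function $\chi$ have nonnegative residual on $B$, so
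$$|E[\chi\,(Y-p)\mathbf 1_B]|\le E[(Y-p)\mathbf 1_B].$$
On $B$ we have $|c-p|\le2(1-2f_\tau)(c-p)$. Taking expectations and summing over $j$ and $\tau$ gives
$$E|c-p|\le(4b+2)\,E[Y-p]\le(4b+2)\,\mathrm{Und}(p).\tag{11}$$

**Accurate estimation is impossible.** Draw $\omega$ uniformly. Changing one bit changes the law of the data by Kullback–Leibler divergence at most $4n/(3MK^3)$. By Pinsker's inequality, the total variation distance is at most $1/4$. Every guess of a bit is therefore wrong with probability at least $3/8$.

Guess $\omega_{ji}$ by choosing the value of $c(j,i)$ nearer to $E[p\mid X=(j,i)]$, and let $\phi\in[0,1]$ be the fraction of wrong guesses. Then $E|c-p|\ge\phi/(4K)$, and
$$\mathbb E[\phi;\ p\text{ cautious}]\ge\tfrac38-\tfrac14=\tfrac18.$$
By (11), some $\omega$ gives $\mathbb E\,\mathrm{Und}\ge1/(32K(4b+2))$. Since $K\le2(11n/M)^{1/3}$ and $M\ge k/(800b_0^4)$, the theorem follows. ∎
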